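# Exact Delay Margins for Sweeping Processes over Prox-Regular Sets with Potential or Monotone Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much delay a perturbed sweeping process tolerates before it can oscillate. Let the sweeping set be fixed and $r$-prox-regular, and let the delayed perturbation be $L$-Lipschitz and bounded by $G$ on the set. For the gradient of a possibly nonconvex potential, we prove an energy inequality that excludes periodic motions for every constant delay below $\vartheta/(L\sin\vartheta)$, where $\cos\vartheta=\min\{1,G/(Lr)\}$. This margin runs from $\pi/(2L)$ for convex sets down to $1/L$. Sufficiently fine discrete approximations inherit the inequality, and they converge on the whole half-line to any trajectory that tends to a strict local minimizer. For $\mu$-strongly monotone perturbations with $\mu>G/r$, we find a second explicit margin, below which an equilibrium attracts all trajectories exponentially. It holds for constant delays and, if $\mu\le 2L/3$, for arbitrary measurable delays. Periodic solutions in $\mathbb R^3$ show that neither margin can be increased for any values of the parameters.

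## 1. Introduction

Delay can turn a convergent feedback system into an oscillating one. The least delay at which this can happen is called the *delay margin*. For a linear system it is read off from the characteristic equation. For the *sweeping processes* of Moreau [11], surveyed in [3], the dynamics is discontinuous and in general cannot be linearized.

Mordukhovich, Nguyen, Nguyen, Ortiz-Robinson, and Ríos [10] studied the controlled system

$$
\begin{aligned}
-\dot x(t)&\in N_{C(t)}\big(x(t)\big)+g\big(t,x(t),x(t-\delta(t)),u(t)\big)\quad\text{a.e. }t\ge0,\\
x(t)&\in C(t)\ \text{ for }t\ge0,\qquad x(s)=\phi(s)\ \text{ for }s\in[-\Delta,0].
\end{aligned}\tag{$\mathcal P$}
$$

They addressed well-posedness for prox-regular sets and strong convergence of discrete approximations for polyhedra. Their results concern a finite interval, where the size of the delay imposes no restriction. We ask which delays preserve the stability of the process, and of its discrete approximations, on the whole half-line.

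Throughout, $N_S(x)$ is the proximal normal cone to $S\subset\mathbb R^n$, $d_S$ is the distance function, and solutions are locally absolutely continuous. The *standing assumptions* are as follows.

**(C1)** Each $C(t)$ is nonempty, closed, and $r$-prox-regular with $r\in(0,\infty]$:

$$\langle\nu,y-x\rangle\le\frac{\|\nu\|}{2r}\|y-x\|^2\quad\text{for }x,y\in C(t),\ \nu\in N_{C(t)}(x).$$

**(C2)** $|d_{C(t)}(y)-d_{C(s)}(y)|\le\int_s^t\zeta$ for all $y$ and $s\le t$, where $\zeta\in L^1(0,\infty)\cap L^\infty(0,\infty)$.

**(C3)** The delay $\delta(\cdot)$ is measurable with values in $[0,\Delta]$, and the history $\phi$ is Lipschitz with values in $C(0)$.

Except in Theorem 2.4 and Remark 5.2(a), the set $C(t)\equiv C$ is fixed. The value $r=\infty$ means convexity; in this case we put $G/r:=0$, and the bound $G$ on the perturbation may be infinite unless stated otherwise. Our results apply to every solution; for existence see [4, 10].

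The answer is expressed by the two numbers

$$
\delta_{\rm p}(L,\rho):=\begin{cases}1/L,&\rho\ge L,\\[1mm] \dfrac{\arccos(\rho/L)}{\sqrt{L^2-\rho^2}},&|\rho|<L,\\[2mm] \infty,&\rho\le-L,\end{cases}
\qquad
\delta_{\rm m}(\mu,L,\rho):=\frac{\arcsin(\mu/L)-\arcsin(\rho/L)}{\sqrt{L^2-\rho^2}},
$$

the second being defined for $0\le\rho<\mu\le L$. Here $L$ is the Lipschitz constant of the delayed force. The number $\rho$ equals $G/r$, reduced by the convexity modulus of an undelayed potential if one is present.

We show that $\delta_{\rm p}$ is the exact worst-case margin for potential forces with constant delay. For $|\rho|<L$ it is the stability limit of the scalar equation $\dot x(t)=\rho x(t)-Lx(t-\delta)$ found by Hayes [6]. Thus this one equation governs the global behavior in every dimension, although the set may have corners and neither the set nor the potential need be convex. Likewise, $\delta_{\rm m}$ is the exact margin for $\mu$-strongly monotone forces with constant delay. When $\mu\le2L/3$, it remains exact for arbitrary measurable delays.

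The closest earlier estimates come from delayed proximal gradient methods. For a nonconvex potential, a convex set, and delays of at most $\tau$ steps, Sun et al. [13] require the step size to satisfy $hL(\tau+\frac12)<1$; they require half of this step for nonconvex sets. See also [5]. The continuous-time form of their condition is $L\delta<1$. Peet and Lall [12] reached the linear margin in certain cases of a scalar projected model. Modified projected algorithms with delay are designed in [7] for strongly convex costs, and a different sweeping model with memory is discretized in [1]. Stability of prox-regular sweeping processes without delay is studied in [14, 16]. We know of no earlier exact margin for nonconvex sets, or for nonconvex potentials under constraints in several dimensions. No novelty is claimed for the value $\pi/2$ in unconstrained or fully convex problems.

The idea of combining quadratic inequalities in the frequency domain comes from [9, 18], and the use of Wirtinger's inequality in delay systems from works such as [8]. The main new tool is the delayed chain-rule inequality of Lemma 2.2.

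Section 2 treats potential perturbations, and Section 3 their discrete approximations. Section 4 treats monotone perturbations. Section 5 proves that both margins are exact, and Section 6 lists what remains open.

## 2. Delay Margin for Potential Perturbations

We begin with two elementary facts about the *reaction* $\nu(t):=-\dot x(t)-g[t]\in N_{C(t)}(x(t))$, where $g[t]$ is the value of the perturbation along a solution. Put $Z:=|\int_s^t\zeta|$. Applying (C1) to a point of $C(t)$ nearest to $x(s)$ gives

$$
\langle\nu(t),x(s)-x(t)\rangle\le\|\nu(t)\|\Big(Z+\frac{(\|x(s)-x(t)\|+Z)^2}{2r}\Big).\tag{2.1}
$$

Letting $s\to t$ from both sides and using $\|\nu\|^2=-\langle\nu,\dot x+g[t]\rangle$, we obtain

$$
|\langle\nu,\dot x\rangle|\le\zeta\|\nu\|,\qquad\|\nu\|\le\|g[t]\|+\zeta\qquad\text{a.e.}\tag{2.2}
$$

For a fixed set, therefore, $\nu\perp\dot x$ and $\|\nu\|\le\|g[t]\|$. It also follows that all solutions considered below are locally Lipschitz.

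Consider the process with a constant delay $\delta>0$

$$
-\dot x(t)\in N_C\big(x(t)\big)+\nabla f_0\big(x(t)\big)+\nabla f\big(x(t-\delta)\big)\tag{$\mathcal{GP}$}
$$

under the following assumptions.

**(H1)** $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, where $L>0$.

**(H2)** $f_0:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient, and $f_0-\frac\gamma2\|\cdot\|^2$ is convex for some $\gamma\in\mathbb R$.

**(H3)** $\|\nabla f_0(x)+\nabla f(y)\|\le G$ for all $x,y\in C$.

Put $E:=f_0+f$ and $\rho:=G/r-\gamma$. A point $\bar x\in C$ is *stationary* if $-\nabla E(\bar x)\in N_C(\bar x)$.

We need a trigonometric inequality for the functions

$$
S(\theta):=\frac{\sin\theta}\theta,\qquad b(\theta):=\frac{1-\cos\theta}{\theta^2}=\int_0^1(1-s)\cos(s\theta)\,ds,
$$

$$
a(\theta):=\frac{1-\theta\cot\theta}{\theta^2}=\sum_{k\ge1}\frac2{k^2\pi^2-\theta^2}\quad(|\theta|<\pi).
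$$

**Lemma 2.1.** *Fix $\vartheta\in(0,\pi)$. Put $a_*:=a(\vartheta)$, $b_*:=b(\vartheta)$, $c_*:=S(\vartheta)-a_*\cos\vartheta$, and $F(\theta):=a_*\cos\theta-S(\theta)$. Then $c_*>b_*$ and*

$$H(\theta):=F(\theta)^2+F'(\theta)^2+\big(b(\theta)-b_*\big)^2\le c_*^2\quad\text{for all }\theta\in\mathbb R.$$

**Proof.** Direct calculation gives $c_*-b_*=(\vartheta\sin\vartheta)^{-1}-\vartheta^{-2}>0$. Since $H$ is even and continuous, it suffices to consider $\theta>0$.

**Step 1:** *The range $0<\theta<\pi$.* We have $S'=-\theta aS$, $S''+2S'/\theta+S=0$, and $b(\theta)=\frac12S(\theta/2)^2$. Hence

$$F'=\theta S\,(a-a_*),\qquad F+F''=-2aS,\qquad b'(\theta)=-\tfrac\theta4\,a(\theta/2)S(\theta/2)^2.$$

In particular, $H(\vartheta)=c_*^2$. Since $S(\theta)=S(\theta/2)\cos(\theta/2)$, for $\theta\ne\vartheta$ we get

$$
\frac{H'(\theta)}{\theta S(\theta/2)^2(\theta^2-\vartheta^2)}=-4a(\theta)\cos^2\frac\theta2\cdot\frac{a(\theta)-a_*}{\theta^2-\vartheta^2}+\frac{a(\theta/2)}2\cdot\frac{b_*-b(\theta)}{\theta^2-\vartheta^2}.\tag{2.3}
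$$

The first term of the series for $a$ and the product expansion of the cosine give

$$a(\theta)\ge\frac2{\pi^2-\theta^2},\qquad\frac{a(\theta)-a_*}{\theta^2-\vartheta^2}\ge\frac2{\pi^2(\pi^2-\theta^2)},\qquad\cos\frac\theta2\ge\frac{\pi^2-\theta^2}{4\pi}.$$

Moreover, $a(\theta/2)\le4/\pi^2$. The integral formula for $b$ yields $|b'(\theta)|\le\theta/12$, so the last quotient in (2.3) is at most $1/24$. Thus (2.3) does not exceed $-\pi^{-4}+(12\pi^2)^{-1}<0$. Consequently $H$ increases on $(0,\vartheta)$ and decreases on $(\vartheta,\pi)$.

**Step 2:** *The range $\theta\ge\pi$.* Put $J:=H-a_*^2-b_*^2$. Then

$$J(\vartheta)=\frac{\vartheta^2-2+2\cos\vartheta}{\vartheta^4}=\frac13\int_0^1(1-s)^3\cos(s\vartheta)\,ds\ge\frac{\pi^2-4}{\pi^4}>0.06,$$

because the integral decreases in $\vartheta\in[0,\pi]$. Expanding the squares gives

$$J=(1-2a_*)S^2+(S')^2+b^2-2b_*b.$$

Since $a_*\ge1/3$ and $b_*\ge2/\pi^2$, it follows that

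$$\theta^2J(\theta)\le1-\frac23\sin^2\theta-\frac{\sin2\theta}\theta-\Big(\frac4{\pi^2}-\frac2{\theta^2}\Big)(1-\cos\theta).$$

For $\theta\ge\pi$ the coefficient in large parentheses lies in $(0,2/3)$. On $[\pi,3\pi/2]$ we have $\sin2\theta\ge0$ and $1-\cos\theta\ge2-\sin^2\theta$. Hence $\theta^2J\le1-8/\pi^2+4/\theta^2\le1-4/\pi^2$ there. For $\theta\ge3\pi/2$ we have $J\le\theta^{-2}+\theta^{-3}<0.06$. In both cases $J(\theta)\le J(\vartheta)$. $\square$

The next lemma replaces the chain rule when only a delayed gradient is available. It holds for arbitrary arcs. Write $D_\eta x(t):=(x(t+\eta)-x(t))/\eta$.

**Lemma 2.2.** *Let $\rho\in\mathbb R$ and $0\le\delta<\delta_{\rm p}(L,\rho)$. There are $\sigma,\beta\ge0$, depending only on $L,\rho,\delta$, such that*

$$\varepsilon:=1-\beta-\sigma\rho>0$$

*and the following holds. Let $f$ satisfy (H1), let $x:\mathbb R\to\mathbb R^n$ be Lipschitz with $\dot x=0$ outside a bounded interval, and put $q(t):=\nabla f(x(t))$. Then*

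$$
f(x(+\infty))-f(x(-\infty))\le\int_{\mathbb R}\Big(\langle q(t-\delta),\dot x(t)\rangle+\sigma\langle\dot q(t-\delta),\dot x(t)\rangle+\beta\|\dot x(t)\|^2\Big)dt.\tag{2.4}
$$

*Furthermore, for some $\eta\in(0,1]$ depending only on $L,\rho,\delta$, inequality (2.4) remains true with the middle term replaced by $\sigma\langle D_\eta q(t-\delta),D_\eta x(t)\rangle$ and $\beta$ replaced by $\beta+\varepsilon/2$.*

**Proof.** If $L\delta<1$, take $\sigma=0$ and $\beta=L\delta$. The claims follow from the chain rule, the bound $\|q(t)-q(t-\delta)\|\le L\int_{t-\delta}^t\|\dot x\|$, and Young's convolution inequality. Assume from now on that $L\delta\ge1$, so that $\rho<L$.

**Step 1:** *Choice of the constants.* There is $\vartheta\in(0,\pi)$ with

$$\Lambda:=\vartheta/\sin\vartheta\ge L\delta,\qquad\vartheta\cot\vartheta>\rho\delta.$$

Indeed, any small $\vartheta$ works if $L\delta=1$. If $L\delta>1$, we solve $\Lambda=L\delta$, and then $\delta<\delta_{\rm p}$ gives $L\cos\vartheta>\rho$. Put

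$$\sigma:=a_*\delta,\qquad\beta:=\Lambda c_*=1-a_*\vartheta\cot\vartheta.$$

Then $\varepsilon=a_*(\vartheta\cot\vartheta-\rho\delta)>0$. Replacing $x(t)$ by $x(\delta t)$ and $f$ by $\delta f$, we may assume that $\delta=1$ and that $\nabla f$ is $\Lambda$-Lipschitz.

**Step 2:** *A two-point inequality.* A convex function $\psi$ on $\mathbb R^n$ with $2\Lambda$-Lipschitz gradient satisfies

$$\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\tfrac1{4\Lambda}\|\nabla\psi(x)-\nabla\psi(y)\|^2.$$

For $\psi=\frac\Lambda2\|\cdot\|^2-f$ this is the known inequality [15]

$$f(x)-f(y)\le\tfrac12\langle\nabla f(x)+\nabla f(y),x-y\rangle+\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|\nabla f(x)-\nabla f(y)\|^2.$$

Apply it to $x(t)$ and $x(t-1)$, and integrate over $\mathbb R$. The left side becomes that of (2.4). Put $v:=\dot x$ and $p:=\dot q/\Lambda$, so that $\|p\|\le\|v\|$ a.e., and define

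$$Av(t):=\int_{t-1}^tv(s)\,ds,\qquad Bp(t):=\int_{-1}^1\frac{1-s}2\,p(t+s)\,ds.$$

By Fubini's theorem,

$$\int\tfrac12\langle q(t)+q(t-1),Av(t)\rangle\,dt=\int\Big\langle\tfrac12\int_{t-1}^{t+1}q,\ v(t)\Big\rangle dt=\int\langle q(t-1)+\Lambda Bp(t),v(t)\rangle\,dt.$$

Thus (2.4) follows once we show that

$$
\langle Bp-a_*p(\cdot-1),v\rangle_{L^2}+\tfrac14\|Av\|_{L^2}^2-\tfrac14\|Ap\|_{L^2}^2\le c_*\|v\|_{L^2}^2.\tag{2.5}
$$

**Step 3:** *Passing to Fourier transforms.* The multiplier of $B$ is $S+iS'$. Hence that of $p\mapsto Bp-a_*p(\cdot-1)$ is $-(F+iF')$. The multiplier of $A$ has squared modulus $2b$.

Add the nonnegative quantity $\frac12(c_*-b_*)(\|v\|^2_{L^2}-\|p\|^2_{L^2})$ to the left side of (2.5), and put $m:=b+c_*-b_*>0$. By Plancherel's theorem, the sum is at most

$$\int\Big(\sqrt{F^2+(F')^2}\,\|\hat p\|\|\hat v\|+\frac m2\big(\|\hat v\|^2-\|\hat p\|^2\big)\Big)d\theta\le\int\frac{F^2+(F')^2+m^2}{2m}\,\|\hat v\|^2d\theta.$$

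Lemma 2.1 states precisely that the last fraction is at most $c_*$. This proves (2.4).

With difference quotients, the multiplier $S+iS'-a_*e^{-i\theta}$ becomes $S+iS'-a_*S(\eta\theta/2)^2e^{-i\theta}$. Its modulus grows by at most

$$\min\big\{a_*\big(1-S(\eta\theta/2)^2\big),\ 2|S(\theta)+iS'(\theta)|\big\}.$$

This tends to zero uniformly in $\theta$ as $\eta\downarrow0$, because $S$ and $S'$ vanish at infinity. Since $\|p\|_{L^2}\le\|v\|_{L^2}$, the last assertion follows. $\square$

We also need a local form of (2.4). Extend a Lipschitz arc on $[t_0-\delta,t_1]$ by constants. On $[t_0-\delta,t_0]$ the first two terms in (2.4) contribute

$$\langle q(t_0-\delta),x(t_0)-x(t_0-\delta)\rangle\le f(x(t_0))-f(x(t_0-\delta))+\frac{L\delta}2\int_{t_0-\delta}^{t_0}\|\dot x\|^2dt.$$

With $K:=\beta+L\delta/2$ we therefore have

$$
f(x(t_1))-f(x(t_0))\le\int_{t_0}^{t_1}\Big(\langle q(t-\delta)+\sigma\dot q(t-\delta),\dot x\rangle+\beta\|\dot x\|^2\Big)dt+K\int_{t_0-\delta}^{t_0}\|\dot x\|^2dt.\tag{2.6}
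$$

The main theorem says that, below the margin, the process dissipates energy like a damped particle of mass $\sigma$.

**Theorem 2.3.** *Assume (H1)–(H3) and $0<\delta<\delta_{\rm p}(L,\rho)$. Every solution of $(\mathcal{GP})$ has the following properties.*

**(i)** *If $x(\cdot)$ is differentiable at $t_0$ and $t_1$, where $0<t_0<t_1$, then*

$$
E(x(t_1))+\frac\sigma2\|\dot x(t_1)\|^2+\varepsilon\int_{t_0}^{t_1}\|\dot x\|^2dt\le E(x(t_0))+\frac\sigma2\|\dot x(t_0)\|^2+K\int_{t_0-\delta}^{t_0}\|\dot x\|^2dt.\tag{2.7}
$$

*In particular, every periodic solution is constant.*

**(ii)** *If $E$ is bounded below along the solution, then $\dot x\in L^2(0,\infty)$, the values $E(x(t))$ converge, and every cluster point of $x(t)$ as $t\to\infty$ is stationary.*

**(iii)** *If the solution is bounded and $C,f_0,f$ are semialgebraic, then the solution has finite length and converges to a stationary point.*

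**Proof. Step 1:** *The energy inequality.* Since $\nu\perp\dot x$, we have

$$
\langle q(t-\delta),\dot x(t)\rangle=-\|\dot x(t)\|^2-\frac d{dt}f_0(x(t))\quad\text{a.e.}\tag{2.8}
$$

By (C1), (H2), and $\|\nu\|\le G$, for every $\eta>0$ we have

$$\frac12\frac d{dt}\|D_\eta x\|^2\le\rho\|D_\eta x\|^2-\langle D_\eta q(t-\delta),D_\eta x\rangle\quad\text{a.e.}$$

Integrate and let $\eta\downarrow0$. Since $x$ and $q$ are locally Lipschitz, dominated convergence gives

$$
\int_{t_0}^{t_1}\langle\dot q(t-\delta),\dot x\rangle\,dt\le\rho\int_{t_0}^{t_1}\|\dot x\|^2dt+\frac12\|\dot x(t_0)\|^2-\frac12\|\dot x(t_1)\|^2.
$$

Inserting this and (2.8) into (2.6) proves (i).

**Step 2:** *Cluster points.* Under the hypothesis of (ii), inequality (2.7) gives $\dot x\in L^2$. By (2.8),

$$\frac d{dt}E(x(t))=-\|\dot x\|^2+\langle q(t)-q(t-\delta),\dot x\rangle.$$

The right side is integrable, so $E(x(t))$ has a limit $E_\infty$.

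Let $x(t_j)\to\bar x$ with $t_j\to\infty$. Since $\dot x\in L^2$, we can move each $t_j$ by at most $1$ so that the inclusion holds at $t_j$ and $\dot x(t_j)\to0$. Both $x(t_j)$ and $x(t_j-\delta)$ then tend to $\bar x$. Hence $\nu(t_j)\to-\nabla E(\bar x)$, and passing to the limit in (C1) shows that $\bar x$ is stationary.

**Step 3:** *Finite length.* We use the Łojasiewicz inequality of [2, Theorem 3.1], applied to the sum of $E$ and the indicator function of $C$. It states that each stationary point $\bar x$ has a neighborhood in $C$ on which

$$|E(x)-E(\bar x)|^\alpha\le c\,\operatorname{dist}\big(0,\nabla E(x)+N_C(x)\big)$$

for some $\alpha\in[1/2,1)$. Here and below, $c$ denotes positive constants that may change from line to line. The cluster set is compact, so this inequality holds at $x(t)$ for all large $t$, with a single $\alpha$ and with $E_\infty$ in place of $E(\bar x)$.

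Put $R_j:=\int_{2j\delta}^\infty\|\dot x\|^2dt$ and $d_j:=R_{j-1}-R_j$. We may assume that all $R_j>0$. Choose $t_0\in[(2j-1)\delta,2j\delta]$ at which the inclusion holds and $\delta\|\dot x(t_0)\|^2\le d_j$. At $x(t_0)$ the distance above is at most

$$\|\dot x(t_0)\|+L\|x(t_0)-x(t_0-\delta)\|\le c\sqrt{d_j}.$$

Letting $t_1\to\infty$ in (2.7) gives $R_j\le c\,d_j^{1/(2\alpha)}$ for large $j$, and so $R_{j-1}^\alpha\le c\sqrt{d_j}$. By concavity,

$$\sqrt{d_j}\le c\,d_jR_{j-1}^{-\alpha}\le c\big(R_{j-1}^{1-\alpha}-R_j^{1-\alpha}\big).$$

Thus $\int_0^\infty\|\dot x\|\,dt\le\sum_j\sqrt{2\delta d_j}<\infty$. $\square$

The same margin applies in the presence of a control, a moving set, and a variable delay, provided that all three settle down. This includes the nonincreasing delays assumed in [10]: only their limit matters.

**Theorem 2.4.** *Assume (C1)–(C3) and (H1). Let $f$ be bounded below and $\|\nabla f\|\le G<\infty$ on $\bigcup_tC(t)$. Let $u\in L^2(0,\infty)\cap L^\infty(0,\infty)$ and $\delta(t)\to\delta<\delta_{\rm p}(L,G/r)$ as $t\to\infty$. Then every solution of*

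$$-\dot x(t)\in N_{C(t)}\big(x(t)\big)+\nabla f\big(x(t-\delta(t))\big)+u(t)$$

*has $\dot x\in L^2(0,\infty)$. Its cluster points are stationary for $f$ on the Hausdorff limit of the sets $C(t)$.*

**Proof.** By (2.2), both $\nu$ and $\dot x$ are bounded. Take $\sigma,\beta,\varepsilon,\eta$ from Lemma 2.2 with $\rho=G/r$. Fix $\tau\in(0,1]$ such that $2L\tau(1+2\sigma/\eta)\le\varepsilon/4$. After shifting the time origin, we may assume that $x$ is defined on $[-\delta-1,\infty)$ and that $|\delta(t)-\delta|\le\tau$ for $t\ge0$.

Put $e(t):=q(t-\delta(t))-q(t-\delta)+u(t)$ and $X:=\|\dot x\|_{L^2(0,T)}$. Below, $c$ is independent of $T$. We have

$$\dot x=-\nu-q(\cdot-\delta)-e,\qquad\|e\|_{L^2(0,T+1)}\le2L\tau X+c.$$

Together with (2.2) and $\zeta\in L^1$, this gives

$$\int_0^T\langle q(t-\delta),\dot x\rangle\,dt\le-(1-2L\tau)X^2+c(1+X).$$

Next apply (2.1) to the times $t$ and $t+\eta$ in both orders. Since $\|\nu\|\le G+\|u\|+\zeta$ and $D_\eta x$ is bounded,

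$$-\langle D_\eta\nu,D_\eta x\rangle\le\rho\|D_\eta x\|^2+c\big(\|u(t)\|+\|u(t+\eta)\|\big)\|D_\eta x\|+c\Big(\zeta(t)+\zeta(t+\eta)+\int_t^{t+\eta}\zeta\Big).$$

Integrating the identity $\frac12\frac d{dt}\|D_\eta x\|^2=-\langle D_\eta\nu+D_\eta q(t-\delta)+D_\eta e,D_\eta x\rangle$ now yields

$$\int_0^T\langle D_\eta q(t-\delta),D_\eta x\rangle\,dt\le(\rho+4L\tau/\eta)X^2+c(1+X).$$

Apply the second form of Lemma 2.2 to $x|_{[-\delta,T]}$ extended by constants. Its integrals differ from the corresponding integrals over $[0,T]$ by bounded amounts. Hence

$$-c\le f(x(T))-f(x(-\delta))\le-\frac\varepsilon4X^2+c(1+X),$$

so $X$ is bounded in $T$. The assertion on cluster points follows as in Step 2 above, with $t_j$ chosen so that also $u(t_j)\to0$. $\square$

## 3. Stability of Discrete Approximations on the Infinite Horizon

In this section $f_0=0$ and $\rho=G/r$. For $N\in\mathbb N$ put $h:=\delta/N$, set $x_k:=\phi(kh)$ for $-N\le k\le0$, and define

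$$x_k\in\operatorname{proj}_C\big(x_{k-1}-h\nabla f(x_{k-N})\big),\qquad k\ge1.$$

Let $v_k:=(x_k-x_{k-1})/h$, and let $x^h(\cdot)$ be the piecewise linear arc with $x^h(kh)=x_k$.

**Theorem 3.1.** *Assume (H1), (H3), and $0<\delta<\delta_{\rm p}(L,\rho)$.*

**(i)** *If $h\le\varepsilon/(L+\rho)$, then for all $1\le j\le l$ we have*

$$
f(x_l)+\frac\sigma2\|v_l\|^2+\frac\varepsilon2\int_{jh}^{lh}\|\dot x^h\|^2dt\le f(x_j)+\frac\sigma2\|v_j\|^2+(K+L\delta)\int_{jh-\delta}^{jh}\|\dot x^h\|^2dt.\tag{3.1}
$$

*If in addition $f$ is bounded below on $C$, then $\sum\|v_k\|^2<\infty$ and all cluster points of $\{x_k\}$ are stationary.*

**(ii)** *If the solution $x(\cdot)$ of $(\mathcal{GP})$ with history $\phi$ tends to a strict local minimizer $\bar x$ of $f$ on $C$, then*

$$\sup_{t\ge0}\|x^h(t)-x(t)\|+\|\dot x^h-\dot x\|_{L^2(0,\infty)}\to0\quad\text{as }N\to\infty.$$

**Proof. Step 1:** *The discrete energy inequality.* Put $q_k:=\nabla f(x_k)$ and $\nu_k:=-v_k-q_{k-N}$. Since $x_k$ is a nearest point and $x_{k-1}\in C$, we have $\nu_k\in N_C(x_k)$ and $\|\nu_k\|\le\|q_{k-N}\|\le G$. Therefore (C1) gives

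$$
\langle q_{k-N},v_k\rangle\le-(1-\rho h/2)\|v_k\|^2\qquad(k\ge1),\tag{3.2}
$$

$$
\langle q_{k-N}-q_{k-N-1},v_k\rangle\le\rho h\|v_k\|^2+\tfrac12\|v_{k-1}\|^2-\tfrac12\|v_k\|^2\qquad(k\ge2).\tag{3.3}
$$

Apply (2.6) to the arc $x^h$ with $t_0=jh$ and $t_1=lh$. On $[(k-1)h,kh]$ the integral of $\langle\dot q(t-\delta),\dot x^h\rangle$ equals the left side of (3.3). The integral of $\langle q(t-\delta),\dot x^h\rangle$ there is at most

$$h\langle q_{k-N},v_k\rangle+\tfrac14Lh^2\big(\|v_{k-N}\|^2+\|v_k\|^2\big).$$

Summation proves (3.1), since $\varepsilon-(L+\rho)h/2\ge\varepsilon/2$. If $f$ is bounded below on $C$, then $\sum\|v_k\|^2<\infty$. Stationarity of cluster points follows by passing to the limit in $\nu_k\in N_C(x_k)$.

**Step 2:** *Convergence on bounded intervals.* Let $T$ be a multiple of $\delta$. Since $\|v_k\|\le2\|q_{k-N}\|$, induction over intervals of length $\delta$ bounds $x^h$ and $\dot x^h$ on $[0,T]$ uniformly in $h$. Comparing $\nu_k$ with $\nu(t)$ by (C1) gives

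$$\frac12\frac d{dt}\|x^h-x\|^2\le(\rho+L)\max_{[t-\delta,t]}\|x^h-x\|^2+ch.$$

By Gronwall's lemma, $x^h\to x$ uniformly on $[-\delta,T]$. Hence $\dot x^h\to\dot x$ weakly in $L^2(0,T)$. From (3.2) and (2.8) we get

$$\limsup_{N\to\infty}\int_0^T\|\dot x^h\|^2dt\le-\int_0^T\langle\nabla f(x(t-\delta)),\dot x\rangle\,dt=\int_0^T\|\dot x\|^2dt,$$

so the convergence of the velocities is strong.

**Step 3:** *The tail.* Take $\eta>0$ so small that $f>f(\bar x)$ on $C\cap\{0<\|x-\bar x\|\le2\eta\}$. Choose $e\in(0,\eta)$ such that $f>f(\bar x)+e$ on the compact set

$$\Omega:=C\cap\{\eta\le\|x-\bar x\|\le2\eta\}.$$

By Theorem 2.3(ii), there is a multiple $T\ge2\delta$ of $\delta$ such that $\|x(t)-\bar x\|<\eta/2$ for $t\ge T-2\delta$ and

$$\max_{[T-\delta,T]}f(x(t))+\Big(\frac\sigma{2\delta}+K+L\delta\Big)\int_{T-2\delta}^\infty\|\dot x\|^2dt<f(\bar x)+e.$$

Choose $j$ minimizing $\|v_j\|$ subject to $T-\delta<jh\le T$. Then $\delta\|v_j\|^2\le\int_{T-\delta}^T\|\dot x^h\|^2dt$. For small $h$, Step 2 and (3.1) give

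$$f(x_l)+\frac\varepsilon2\int_{jh}^{lh}\|\dot x^h\|^2dt<f(\bar x)+e\quad\text{for all }l\ge j.$$

Thus these $x_l$ avoid $\Omega$. For small $h$, the points $x_{j-N},\dots,x_j$ lie in the open $\eta$-ball about $\bar x$. As long as the last $N$ iterates lie in this ball, the next step has length at most $ch<\eta$. By induction, all later iterates stay in the ball. Consequently

$$\sup_{t\ge T}\|x^h(t)-x(t)\|\le2\eta,\qquad\int_T^\infty\|\dot x^h\|^2dt\le\frac{2\eta}\varepsilon,\qquad\int_T^\infty\|\dot x\|^2dt\le\frac\eta K.$$

Since $\eta$ is arbitrarily small, these estimates and Step 2 prove (ii). $\square$

## 4. Delay Margin for Monotone Perturbations

We return to $(\mathcal P)$ with a fixed set and measurable controls $u(t)\in U$. No potential is assumed. Instead, suppose that there are $\bar x\in C$ and $\bar g\in-N_C(\bar x)$ such that the following holds.

**(H4)** For all $t\ge0$, $x,y\in C$, and $u\in U$, the vector $g=g(t,x,y,u)$ satisfies

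$$\|g\|\le G,\qquad\|g-\bar g\|\le L\|y-\bar x\|,\qquad\langle g-\bar g,y-\bar x\rangle\ge\mu\|y-\bar x\|^2.$$

The last two conditions hold, in particular, for a $\mu$-strongly monotone $L$-Lipschitz mapping $g(y)$ with an equilibrium $\bar x$.

**Theorem 4.1.** *Assume (H4) with $\rho:=G/r<\mu\le L$, and let $0<\Delta<\delta_{\rm m}(\mu,L,\rho)$. Suppose that one of the following holds:*

**(a)** *$\delta(t)\equiv\Delta$;*

**(b)** *$\mu\le2L/3$, and $\delta(\cdot)$ is any measurable function with values in $[0,\Delta]$.*

*Then there are $M,\kappa>0$, depending only on $\mu,L,\rho,\Delta$, such that every solution of $(\mathcal P)$, for every control, satisfies*

$$\|x(t)-\bar x\|^2\le Me^{-\kappa t}\Big(\|\bar g\|\,\|\phi(0)-\bar x\|+\|\phi-\bar x\|^2_{W^{1,2}(-\Delta,0)}\Big),\qquad t\ge0.$$

**Proof. Step 1:** *Normalization.* Take $\bar x=0$. Choose $L_1>L$ with $\Delta<\delta_{\rm m}(\mu,L_1,\rho)$, and rescale time so that $L_1=1$. Thus $\mu\le L<1$. By continuity, there is $\rho_1\in(\rho,\mu)$ with $\Delta=\delta_{\rm m}(\mu,1,\rho_1)$. Write

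$$\rho_1=\cos\vartheta,\qquad\mu=\cos\alpha,\qquad\omega:=\sin\vartheta,\qquad\lambda:=1/\Delta-\rho_1,$$

where $0<\alpha<\vartheta<\pi/2$. Then $\omega\Delta=\vartheta-\alpha$. We have $\lambda>0$, because $\rho_1\Delta<\vartheta\cot\vartheta<1$. Also $(\omega^2+\lambda^2)\Delta=\lambda+\Delta-\rho_1$.

Abbreviate $x=x(t)$, $y=x(t-\delta(t))$, $z=x(t-\Delta)$, and $w=g[t]-\bar g$. Since $\|\bar g\|\le G$, applying (C1) at $\bar x$ gives

$$\Psi:=\langle\bar g,x\rangle+\frac{\rho_1}2\|x\|^2\ge\frac{\rho_1-\rho}2\|x\|^2.$$

From $\dot x=-\nu-\bar g-w$, assumption (C1) at $x$, and $\nu\perp\dot x$, we obtain

$$
\langle\dot x,x\rangle\le\rho_1\|x\|^2-\langle w,x\rangle-\Psi,\qquad2\dot\Psi+\|\dot x\|^2\le\|w-\rho_1x\|^2.\tag{4.1}
$$

**Step 2:** *A Lyapunov functional.* Define

$$V(t):=2\Delta\Psi+\int_{t-\Delta}^t\Big((s-t+\Delta)\|\dot x(s)+\lambda x(s)\|^2+(\omega^2+\lambda^2)(t-s)\|x(s)\|^2\Big)ds,$$

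and put $I(t',t''):=\int_{t'}^{t''}(\|\dot x(s)\|^2-\omega^2\|x(s)\|^2)\,ds$. Differentiation gives

$$\dot V=2\Delta\dot\Psi+\Delta\|\dot x+\lambda x\|^2-\lambda\|x\|^2-(\Delta-\rho_1)\|z\|^2-I(t-\Delta,t).$$

Using (4.1), $\lambda+\rho_1=1/\Delta$, and $\|w\|\le L\|y\|$, we arrive at

$$
\dot V\le Q-2\lambda\Delta\Psi-\Delta(1-L^2)\|y\|^2,\tag{4.2}
$$

where

$$Q:=\Delta\|y\|^2-2\langle w,x\rangle+\rho_1\|x\|^2-(\Delta-\rho_1)\|z\|^2-I(t-\Delta,t).$$

The next two steps show that $Q\le0$. Put $d:=\delta(t)$, $\ell:=\Delta-d$, and $m:=\sqrt5/3$.

**Step 3:** *The interval $[t-\Delta,t-d]$.* Let $P(s):=\Delta-\rho_1-(\omega^2+m^2)s$. We claim that

$$
(\Delta-\rho_1)\|z\|^2+I(t-\Delta,t-d)\ge P(\ell)\|y\|^2.\tag{4.3}
$$

In case (a) this is an identity, since $\ell=0$. In case (b) we have $\arcsin\mu\le\arcsin(2/3)<0.74<m$, and so

$$\omega\Delta=\arcsin\mu-\arcsin\rho_1\le m-\rho_1.$$

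Since $m-\rho_1\le m\omega$ and $m^2-\rho_1^2\le\omega$, this gives $\Delta\le m$ and $(m+\rho_1)\Delta\le1$. Hence $P(0)\le m$ and

$$P(\Delta)=-\rho_1-(m^2-\rho_1^2)\Delta\ge-m.$$

Thus $P'+P^2\le-\omega^2$ on $[0,\Delta]$. For $\xi(s):=x(t-\Delta+s)$ it follows that

$$\frac d{ds}\big(P\|\xi\|^2\big)\le\|\dot\xi\|^2-\omega^2\|\xi\|^2.$$

Integration over $[0,\ell]$ proves (4.3).

**Step 4:** *The interval $[t-d,t]$.* Put $\chi:=\vartheta-\omega d=\alpha+\omega\ell$, and suppose first that $d>0$. Since $\omega d<\pi$, Wirtinger's inequality shows that $I(t-d,t)$ is minimized, for given endpoints, by the solution of $\ddot\xi+\omega^2\xi=0$. With $k:=\omega/\sin(\omega d)$ this gives

$$I(t-d,t)\ge k\cos(\omega d)\big(\|x\|^2+\|y\|^2\big)-2k\langle x,y\rangle.$$

Put $\Gamma:=k\cos(\omega d)-\rho_1=\sin\chi/\sin(\omega d)>0$. Combining the last estimate with (4.3) yields

$$Q\le-\Gamma\|x\|^2+2\langle ky-w,x\rangle-\big(\Gamma-(\omega^2+m^2)\ell\big)\|y\|^2.$$

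We have $\Gamma^2=k^2-2k\cos\chi+1$, so (H4) implies

$$\|ky-w\|^2\le(k^2-2k\mu+1)\|y\|^2=\big(\Gamma^2-2k(\cos\alpha-\cos\chi)\big)\|y\|^2.$$

Maximizing over $x$, we conclude that

$$
Q\le\Big((\omega^2+m^2)\ell-\frac{2\omega}{\sin\chi}(\cos\alpha-\cos\chi)\Big)\|y\|^2.\tag{4.4}
$$

If $d=0$, then $y=x$, and (4.4) follows directly from (4.3) and $\langle w,x\rangle\ge\mu\|x\|^2$.

In case (a) the right side of (4.4) is zero. In case (b), concavity of the sine gives $2(\cos\alpha-\cos\chi)\ge\omega\ell(\sin\alpha+\sin\chi)$. Moreover, $m\le\sin\alpha\le\sin\chi\le\omega$. Therefore

$$\frac{2\omega}{\sin\chi}(\cos\alpha-\cos\chi)\ge(\omega^2+\omega\sin\alpha)\ell\ge(\omega^2+m^2)\ell.$$

Thus $Q\le0$ in both cases.

**Step 5:** *Exponential decay.* By (4.1), $2\dot\Psi+\|\dot x\|^2\le2\|y\|^2+2\|x\|^2$, and we know that $\|x\|^2\le c\Psi$. Hence (4.2) shows that, for small $\eta>0$, the functional $W:=V+\eta\Psi$ satisfies

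$$\dot W\le-c(\Psi+\|\dot x\|^2).$$

By its definition, $W(t)\le c\Psi(t)+c\int_{t-\Delta}^t(\Psi+\|\dot x\|^2)\,ds$. It follows that $\int_t^\infty W\le c_1W(t-\Delta)$ for $t\ge\Delta$ and some $c_1>0$. Since $W$ is nonincreasing, $W(t+2c_1)\le\frac12W(t-\Delta)$, so $W$ decays exponentially.

Finally, $\|x\|^2\le cW$ and $W(0)\le c\big(\|\bar g\|\|\phi(0)\|+\|\phi\|^2_{W^{1,2}}\big)$. All constants depend only on $\mu,L,\rho,\Delta$. $\square$

## 5. Exactness of the Delay Margins

One family of rotating solutions shows that neither margin can be increased.

**Theorem 5.1.** *Let $n=3$, $r\in(0,\infty]$, and $G,L\in(0,\infty)$.*

**(i)** *Let $\gamma\in\mathbb R$ and $\delta>\delta_{\rm p}(L,G/r-\gamma)$. There are a compact semialgebraic $r$-prox-regular set $C$ and polynomials $f_0,f$ of degree at most two satisfying (H1)–(H3) such that $(\mathcal{GP})$ has a nonconstant periodic solution. If $\gamma=0$, one can take $f_0=0$.*

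**(ii)** *Let $G/r<\mu\le L$ and $\Delta>\delta_{\rm m}(\mu,L,G/r)$. There are such a set $C$, an affine mapping $g(y)$ satisfying (H4), and a constant delay $\delta\le\Delta$ for which $(\mathcal P)$ has a nonconstant periodic solution.*

**Proof. Step 1:** *The construction.* Write points of $\mathbb R^3$ as $(z,w)\in\mathbb C\times\mathbb R$. Suppose that $\omega,\delta>0$, $\gamma_1\in\mathbb R$, $\xi\in\mathbb C$, and $\lambda$ satisfy

$$
i\omega+\gamma_1+\xi e^{-i\omega\delta}=\lambda,\qquad\text{where }\lambda=0\ \text{ or }\ 0<\lambda<G/r.\tag{5.1}
$$

If $\lambda>0$, take a small $\eta>0$ and put

$$w_0:=\sqrt{r^2-\eta^2},\qquad C:=\{x=(z,w):\|x\|=r,\ w\ge w_0\},\qquad\bar x:=(0,r).$$

This spherical cap is $r$-prox-regular. To see it, write $\nu\in N_C(x)$ as $sx+\nu'$ with $\nu'\perp x$. For $y\in C$ the shorter great-circle arc from $x$ to $y$ lies in $C$, so $\langle\nu',y-x\rangle\le0$. Since $\langle x,y-x\rangle=-\frac12\|y-x\|^2$ and $|s|\le\|\nu\|/r$, assumption (C1) holds. Define

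$$g(z,w):=\big(\xi z,\ c_0+(\operatorname{Re}\xi)(w-r)\big),\qquad c_0:=\lambda w_0+(\gamma_1+\operatorname{Re}\xi)(r-w_0).$$

By (5.1), the arc $x(t):=(\eta e^{i\omega t},w_0)$ satisfies

$$
-\dot x(t)-\gamma_1\big(x(t)-\bar x\big)-g\big(x(t-\delta)\big)=-\lambda x(t)\in N_C\big(x(t)\big).\tag{5.2}
$$

If $\lambda=0$, the same relation holds for the flat disk $C:=\{|z|\le\eta,\ w=0\}$, with $\bar x:=0$, $w_0:=0$, and $g(z,w):=(\xi z,(\operatorname{Re}\xi)w)$.

In both cases $g$ is $|\xi|$-Lipschitz, has monotonicity modulus $\operatorname{Re}\xi$, and satisfies $-g(\bar x)\in N_C(\bar x)$. As $\eta\downarrow0$, the maximum of $\|\gamma_1(x-\bar x)+g(y)\|$ over $C\times C$ tends to $\lambda r<G$ for the cap and to $0$ for the disk. So it is at most $G$ for small $\eta$.

**Step 2:** *Potential perturbations.* For real $\xi$, the mapping $g$ is the gradient of a quadratic polynomial $f$. Then (5.2) is $(\mathcal{GP})$ with $f_0=\frac{\gamma_1}2\|\cdot-\bar x\|^2$.

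Under the hypothesis of (i) we have $L\delta>1$. Choose $\vartheta\in(0,\pi)$ with $\vartheta/\sin\vartheta=L\delta$. Then $L\cos\vartheta<G/r-\gamma$, and (5.1) holds with

$$\xi=L,\qquad\omega=L\sin\vartheta,\qquad\lambda=\max\{0,\gamma+L\cos\vartheta\},\qquad\gamma_1=\lambda-L\cos\vartheta\ge\gamma.$$

If $\gamma=0$ and $\vartheta\le\pi/2$, this gives $\gamma_1=0$. If $\gamma=0$ and $\vartheta>\pi/2$, take instead $\lambda=\gamma_1=0$ and $\xi=\omega=\pi/(2\delta)<L$.

**Step 3:** *Monotone perturbations.* If $r=\infty$, take $\lambda=0$; otherwise take $\lambda<G/r$ close to $G/r$. Then $\delta:=\delta_{\rm m}(\mu,L,\lambda)\le\Delta$, and (5.1) holds with

$$\gamma_1=0,\qquad\xi=\mu-i\sqrt{L^2-\mu^2},\qquad\omega=\sqrt{L^2-\lambda^2}.$$

This proves (ii). $\square$

**Remark 5.2.** The restrictions on time dependence cannot simply be dropped.

**(a)** Let $f=\frac12|\cdot|^2$ on $\mathbb C$, and let $C(t):=[-\eta,\eta]e^{i\pi t/\delta}$ be a rotating segment. For every $\delta>0$, its endpoint $\eta e^{i\pi t/\delta}$ solves the inclusion of Theorem 2.4 with $u=0$. The speed of the set is arbitrarily small when $\eta$ is small. Thus there is no positive margin if the condition $\zeta\in L^1$ is omitted.

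**(b)** In the classical example of Myshkis (see [17]), one takes $\dot x(t)=-x(t-\delta(t))$ with $\delta(t)=\min\{t,3/2\}$ on $[0,5/2)$, extended periodically. Then $x(5/2)=-x(0)$, although $3/2<\pi/2$. Hence Theorem 2.3 does not extend to arbitrary variable delays with the same margin, and neither does Theorem 4.1 when $\mu=L$.

## 6. Conclusions

For a fixed prox-regular set, we have found the exact worst-case delay margin for two classes of perturbations. The geometry of the set enters only through the ratio $G/r$. For potential perturbations with constant delay, the margin requires no convexity and is inherited by sufficiently fine discrete approximations when there is no undelayed potential. For strongly monotone perturbations with $G/r<\mu\le2L/3$, a constant delay is the worst of all measurable delays with the same bound.

We have not determined the margin under arbitrary variable delays for potential perturbations, or for monotone ones with $\mu>2L/3$. Remark 5.2(b) shows that different constants must occur in parts of those ranges.
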